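# Minimum Energy of High-Dimensional Federated Ridge Regression over a Gaussian Multiple-Access Channel, and the Price of Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of wireless federated learning (FL) usually fix a learning algorithm and a transmission scheme before comparing scheduling policies. This paper optimizes over all algorithms and transmission schemes. We consider $K$ user equipments (UEs) that together hold $d$ Gaussian samples of a $d$-dimensional linear model with a Gaussian prior and noise level $\sigma$. They reach an access point over a Gaussian multiple-access channel with static, bounded path losses. Local computation, coding, bandwidth and the downlink are unrestricted, and the number of rounds is any constant as $d\to\infty$.

We determine the least energy per dimension needed to reach mean squared error $\varepsilon$, in the limit $\varepsilon\to0$ with $\sigma/\varepsilon$ bounded by a constant less than $1$ and $K\ge\varepsilon^{-1}\ln^3(1/\varepsilon)$. It is $(1+o(1))\,\bar\omega\,T\ln^2T/\pi^2$, where $\bar\omega$ is the mean path loss and $T\sim\operatorname{artanh}(\sigma/\varepsilon)/\sigma$. The optimum is attained when all UEs send filtered analog updates at once, and the converse holds for arbitrary nonlinear codes. Splitting the UEs into a fixed number of orthogonal groups multiplies the energy by an explicit factor, which is $G$ for $G$ balanced groups. Policies that give each subchannel to one UE lose an unbounded factor.

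## I. Introduction

Federated learning (FL) leaves the data on the user equipments (UEs), so over a wireless uplink every iteration is paid for in radio resources. Yang, Liu, Quek and Poor [1] asked how the scheduling policy determines this cost. They analyzed a dual ascent method whose updates travel to the access point (AP) on dedicated subchannels and are lost when the signal is too weak. They compared random scheduling (RS), round robin (RR), proportional fair (PF), and an all-at-once mode in which simultaneous signals count as interference. That comparison concerns one algorithm and one physical layer. It leaves open how little training can cost on a shared channel, and how much of the cost is due to scheduling.

Earlier work approaches this question from two sides. On the communication side, superposition can compute sums [2], which is the basis of over-the-air FL [3], [4]. Uncoded transmission is exactly optimal for a one-shot Gaussian sensor network with matched bandwidth [5]. Jha, Mayekar and Tyagi [6] give order-wise limits for over-the-air optimization with a stochastic gradient oracle. These are the closest converses to ours. They do not cover UEs that process their entire data sets repeatedly and in arbitrary ways.

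On the algorithmic side, the multi-round lower bounds of [7], [8] restrict the iterates to linear spans. The unrestricted bounds of [9] concern error-free digital links. For high-dimensional regression, exact errors are known for one-shot averaging [10], for quantized message passing [11], and for the best first-order method [12]. To our knowledge, no sharp converse has been published for multi-round learning over a multiple-access channel with arbitrary encoders.

### A. Approach and Summary of Contributions

We study ridge regression with as many samples as parameters. This is the ill-conditioned case, in which many rounds are needed. We show that every successful protocol implicitly produces dual vectors with orthogonal increments, and must keep a sum formed from them small throughout training. This is a prefix-sum problem, whose cost is governed by Hilbert's inequality. Under the model and scaling of Section II, our contributions are as follows.

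- We give an analog algorithm that uses energy $(1+o(1))\,\bar\omega\,T\ln^2T/\pi^2$ per dimension.
- We prove a matching converse, including the constant, for all algorithms and codes with a bounded number of rounds. Below this energy, success is exponentially unlikely.
- We find the leading-order energy of every partition of the UEs into a fixed number of orthogonal groups of comparable size.
- We deduce that RS, RR and PF on dedicated subchannels lose an unbounded factor, whatever compression and local computation they use.

Several ingredients come from elsewhere. The local step is expectation propagation, in the form of [13], [14]. The transmit filter is the square-root factorization of the prefix-sum matrix used in private continual counting, where the constant $\ln^2T/\pi^2$ also appears [15]. Lemmas 2 and 5 draw on Subag's treatment of free energies around a center [16] and on the second-moment argument of [17].

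Section II gives the model, Section III the algorithm, and Section IV the main theorem. Section V evaluates the formula, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

For vectors of any length, write $\langle a,b\rangle=a^{\mathsf T}b/d$ and $|a|^2=\langle a,a\rangle$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the usual Euclidean or operator norm and the Frobenius norm.

### A. Network Structure and Propagation Channel

One AP serves $K$ UEs for $J$ rounds. The UEs form groups $\mathcal K_1,\dots,\mathcal K_G$ that occupy orthogonal resources. In round $t$ the AP receives
$$Y_{g,t}=\sum_{k\in\mathcal K_g}x_{k,t}+Z_{g,t},\qquad g=1,\dots,G. \tag{1}$$
Here $x_{k,t}$ is the signal of UE $k$ as it arrives. Its length is finite and may depend on $d$ in any way. The $Z_{g,t}$ are independent standard Gaussian vectors, which model noise and out-of-cell interference.

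UE $k$ has path loss $\omega_k$ and spends energy $\omega_k\|x_{k,t}\|^2$. Put
$$W_g=\frac1K\sum_{k\in\mathcal K_g}\omega_k,\qquad \bar\omega=\sum_gW_g .$$
The downlink is error-free, as in [1], and has unlimited capacity.

### B. Federated Learning

Let $\alpha=1/K$ and $\theta\sim N(0,I_d)$. UE $k$ holds $\mathcal D_k=(X_k,y_k)$, where
$$y_k=X_k\theta+\sigma z_k .$$
The matrix $X_k\in\mathbb R^{\alpha d\times d}$ has $N(0,1/d)$ entries and $z_k\sim N(0,I)$, all independent. Centralized ridge regression with penalty $\sigma^2$ is Bayes optimal. For small $\sigma$, its limiting error is about $\sigma$ and its condition number is $\kappa\sim4/\sigma^2$.

A *protocol* chooses $x_{k,t}$ as any measurable function of $\mathcal D_k$, the past outputs $Y_{<t}$, and independent randomness. Its estimate $\hat\theta$ is any function of $Y$ and that randomness. It *succeeds with energy $E$* on the event
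$$\sum_{k,t}\omega_k|x_{k,t}|^2\le E,\qquad |\hat\theta-\theta|^2\le\varepsilon. \tag{2}$$
Let $E^*$ be the infimum of those $E$ for which, with some fixed $J$, the probability of (2) can tend to one as $d\to\infty$ through multiples of $K$.

**Assumption 1.** *The constants $x_0<1$, $C_0$ and $G$ are fixed. We have $0<\sigma\le x_0\varepsilon$, $K\ge\varepsilon^{-1}\ln^3(1/\varepsilon)$ and $\omega_k\in[1/C_0,C_0]$. Each group has at least $K/(C_0G)$ members.*

The limit $d\to\infty$ is always taken first. Unless stated otherwise, $o(1)$ and $O(\cdot)$ then refer to $\varepsilon\to0$, uniformly under Assumption 1. Define
$$a(\tau)=\frac{\tau}{1+\sigma^2\tau},\qquad D(\tau)=1+a(\tau)-\tau,\qquad T=\int_1^{1/\varepsilon}\frac{d\tau}{D(\tau)}. \tag{3}$$
On $[1,\varepsilon^{-1}+4]$, the function $D$ is decreasing, lies between a positive constant and $1$, and has slope $O(\varepsilon)$. Hence $T=(1+o(1))\operatorname{artanh}(\sigma/\varepsilon)/\sigma=\Theta(1/\varepsilon)$. We also write $\vartheta=1/(K\varepsilon)\le\ln^{-3}(1/\varepsilon)$.

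### C. Scheduling Policies

- **Unrestricted access** is the case $G=1$. It contains every scheduling policy, since a UE may stay silent on any channel use.
- **Group scheduling** has the AP assign each channel use to one of $G$ fixed groups. RR is an example. Adaptive assignments are covered by (1), by giving every group a copy of all channel uses and leaving the unassigned ones silent.
- **Dedicated subchannels** give each channel use to one UE, as RS, RR and PF do in [1]. This is group scheduling for every partition of the UEs.

## III. Distributed Computing and Parameter Update

### A. Local Decomposition

For $\gamma\ge1$, let $\phi(\gamma)$ be the positive solution of $\phi=\alpha\,a(\gamma+\phi)$. In round $t$, UE $k$ holds a summary $p_{k,t-1}$ of the other UEs' signals, with precision $\gamma_{t-1}$. Initially $p_{k,0}=0$ and $\gamma_0=1$. With $\phi_t=\phi(\gamma_{t-1})$, it computes
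$$\ell_{k,t}=(\gamma_{t-1}+\phi_t)\arg\min_m\Big\{\frac{\|y_k-X_km\|^2}{2\sigma^2}+\frac{\gamma_{t-1}}2\|m\|^2-p_{k,t-1}^{\mathsf T}m\Big\}-p_{k,t-1}. \tag{4}$$

### B. Parameter Updates

Let $f_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-x)^{-1/2}$. Their convolution square is the all-ones sequence, and $f_j^2\le1/(\pi j)$ for $j\ge1$. With $\ell_{k,0}=0$, UE $k$ filters its increments:
$$u_{k,t}=\sum_{s\le t}f_{t-s}(\ell_{k,s}-\ell_{k,s-1}). \tag{5}$$

The decoding coefficients come from a scalar model. Let $A_0=0$ and $A_s=(K-1)\phi_s$. Take independent standard normals $\theta_0,n_1,n_2,\dots$ and an independent Brownian motion $B$. Observation $t$ of the scalar model is
$$\sum_{s\le t}f_{t-s}\big[(A_s-A_{s-1})\theta_0+B(A_s)-B(A_{s-1})\big]+S_t^{-1/2}n_t, \tag{6}$$
where $S_t$ is a power level. Let $\gamma_t$ be the posterior precision of $\theta_0$ after $t$ observations.

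### C. Federated Learning over the Shared Channel

> **Algorithm 1.** Fix $\delta\in(0,1/2)$ and put $\nu_g=\sqrt{W_g}\big/\sum_{g'}\sqrt{W_{g'}}$. For $t=1,2,\dots$:
>
> 1. Set $S_t=(1+\delta)\ln T/(\pi D(\gamma_{t-1}))$.
> 2. Each UE $k\in\mathcal K_g$ computes (4) and (5), and sends $x_{k,t}=\sqrt{S_t/\nu_g}\,u_{k,t}$.
> 3. The AP broadcasts $R_t=\sum_g\sqrt{\nu_g/S_t}\,Y_{g,t}$.
> 4. UE $k$ applies the posterior-mean coefficients of (6) to $(R_s-u_{k,s})_{s\le t}$. It multiplies the result by $\gamma_t$ to obtain $p_{k,t}$.
>
> Stop once $\gamma_t\ge\varepsilon^{-1}+2$. Output the asymptotically best scalar multiple of $\sum_{s\le t}f_{t-s}R_s$.

**Lemma 1.** *Put $\chi_{k,t}=\ell_{k,t}-\phi_t\theta$. As $d\to\infty$, $\langle\chi_{k,s},\chi_{k,t}\rangle\to\phi_{\min(s,t)}$ in probability. The inner products of $\chi_{k,t}$ with $\theta$, with the channel noise, and with $\chi_{l,s}$ for $l\ne k$ tend to zero in probability.*

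*Proof.* See Appendix A. ∎

## IV. Convergence Analysis

### A. Preliminaries

This subsection describes the structure shared by all successful protocols. Fix every parameter except $d$.

Call a sequence of events, defined for infinitely many $d$, *large* if its probabilities are $e^{-o(d)}$. Suppose that (2) is large. By fixing its randomness, we may take the protocol to be deterministic. We may also silence a UE before its own energy exceeds $E$.

Split the noise into independent Gaussian parts,
$$Z_{g,t}=Z^0_{g,t}+\sum_{k\in\mathcal K_g}\tilde Z_{k,t},$$
where $\tilde Z_{k,t}$ has variance $d^{-1/2}$ per coordinate. Put $U_{k,t}=x_{k,t}+\tilde Z_{k,t}$, and append a silent round $J+1$. For $0\le j\le J$ define
$$V_{k,j}=(Y_{\le j},U_{k,\le j+1}),\qquad \mathcal I_{k,j}=(\mathcal D_k,V_{k,j}),\qquad O_k=\big(\theta,(\mathcal D_l,\tilde Z_l)_{l\ne k},Z^0\big).$$
Thus $\mathcal I_{k,j}$ contains what UE $k$ knows after round $j$. The pair $(O_k,V_{k,j})$ determines $Y_{\le j+1}$, and hence $\mathcal I_{l,j+1}$ for every $l\ne k$.

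Let $\Omega$ be the event (2) intersected with the following bounds: $|\theta|,|z_k|\le2$, $\|X_kX_k^{\mathsf T}-I\|\le3\sqrt\alpha$, and norm at most $3$ for the stacked data matrix. These bounds fail with exponentially small probability, so $\Omega$ is large.

A *refinement* is a large sequence of subevents of $\Omega$, possibly along a subsequence of $d$. A random vector is *bounded* if its norm $|\cdot|$ is bounded on $\Omega$, uniformly in $d$. Write $F\approx F'$ if, for every $\eta>0$, the event $\Omega\cap\{|F-F'|>\eta\}$ has exponentially small probability. Equivalently, that event contains no refinement.

Such relations persist when $\Omega$ is replaced by a refinement. They also hold in probability under any law $P'$ on $\Omega$ with $\mathrm{KL}(P'\|P)=o(d)$. This follows from the entropy inequality $\mathbb E'F\le\mathrm{KL}(P'\|P)+\ln\mathbb Ee^F$.

**Lemma 2.** *Let $F$ be a bounded vector and $\mathcal A$ a $\sigma$-field. After a refinement, there are a bounded $\mathcal A$-measurable center $m$ and a number $v$ with the following properties. First, $|F-m|^2\approx v$. Second, $\langle F-m,p\rangle\approx0$ for every bounded $\mathcal A$-measurable $p$.*

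*Proof.* Let $v$ be the infimum of the numbers $r$ such that $|F-m|^2\le r$ on some refinement, for some $\mathcal A$-measurable $m$. A diagonal choice gives a refinement and a center for which the supremum of $|F-m|^2$ tends to $v$. Projection onto a ball makes $m$ bounded. If either conclusion failed, then $m$ or $m\pm cp$, with a small constant $c$, would give a value below $v$ on a further refinement. ∎

Apply Lemma 2 to $\theta$ and each $\mathcal I_{k,j}$ in turn, obtaining $m_{k,j}$ and $v_{k,j}$. Define
$$w_{k,j}=\theta-m_{k,j},\qquad \lambda_{k,j}=\frac{\alpha}{\sigma^2+v_{k,j}},\qquad \zeta_{k,j}=\frac{y_k-X_km_{k,j}}{\sigma^2},$$
$$g_k=X_k^{\mathsf T}z_k/\sigma,\qquad h_{k,j}=X_k^{\mathsf T}\zeta_{k,j}-\lambda_{k,j}w_{k,j}.$$
The vector $g_k$ is the gradient of the local log-likelihood at $\theta$, and $\zeta_{k,j}$ acts as a dual variable. The next lemma says that UE $k$ can reveal only the part $h_{k,j}$ of $g_k$.

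**Lemma 3.** *Let $u$ be the sum of a bounded function of $(O_k,V_{k,j})$ and a bounded function of $\mathcal I_{k,j}$. Then*
$$\langle X_ku,X_kw_{k,j}\rangle\approx\sigma^2\lambda_{k,j}\langle u,w_{k,j}\rangle,\qquad\text{equivalently}\qquad\langle u,g_k\rangle\approx\langle u,h_{k,j}\rangle .$$

*Proof.* See Appendix B. ∎

Let $k_j$ minimize $v_{k,j}$ over $k$. Put
$$\tau_j=1/v_{k_j,j},\qquad\Lambda_j=\sum_k\lambda_{k,j},\qquad N_j=\sum_kh_{k,j}-\theta+\tau_jw_{k_j,j}.$$

**Lemma 4.** *Every $\tau_j$ is finite, and the following hold.*

*(a) $\langle\zeta_{k,i},\zeta_{k,j}\rangle\approx\lambda_{k,i}$ for $i\le j$. Also $|h_{k,j}|^2\approx\lambda_{k,j}$ and $|X_kw_{k,j}|^2\approx\sigma^2\lambda_{k,j}v_{k,j}$.*

*(b) $\tau_j-1\le\Lambda_j\le a(\tau_j)$ and $|N_j|^2\approx1+\Lambda_j-\tau_j\le D(\tau_j)$.*

*(c) $1\le\tau_0\le1/(1-\alpha)$, $\ \tau_{j+1}\le(\tau_j+D(\tau_j))/(1-\alpha)$, and $\tau_J\ge1/\varepsilon$.*

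*Proof.* See Appendix C. ∎

### B. Analysis

**Theorem 1.** *Under Assumption 1, as $\varepsilon\to0$,*
$$E^*=(1+o(1))\Big(\sum_{g=1}^G\sqrt{W_g}\Big)^2\,\frac{T\ln^2T}{\pi^2}. \tag{7}$$
*Algorithm 1 attains this within a factor $1+\delta+o(1)$, in $O(T/\delta)$ rounds. Conversely, fix $\eta>0$, let $\varepsilon$ be small enough, and let $E$ be at most $1-\eta$ times the leading term of (7). Then, for every fixed $J$, the probability of (2) is exponentially small in $d$ for every protocol.*

*Proof.* See Appendices D and E. ∎

**Remark 1.** Lemma 4(c) shows that at least $(1-o(1))T$ rounds are needed at any finite energy. Theorem 1 shows that constant energy per necessary round is not enough, even with unlimited bandwidth, feedback and structured codes.

**Remark 2.** In Algorithm 1, one factor $\ln T/\pi$ is the energy gain of the transmit filter, and the other is the noise gain of the receive filter. The converse shows that no nonlinear scheme improves their product at leading order.

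### C. Special Cases

**Corollary 1 (all at once).** *With unrestricted access, $E^*=(1+o(1))\,\bar\omega\,T\ln^2T/\pi^2$. If $\varepsilon=\sigma/x$ for a fixed $x\in(0,1)$, this is*
$$E^*=(1+o(1))\,\bar\omega\,\frac{\operatorname{artanh}x}{8\pi^2}\sqrt\kappa\,\ln^2\kappa .$$

**Corollary 2 (round robin).** *Scheduling $G$ groups with equal weights $W_g$, with superposition allowed within each group, multiplies the minimum energy by $(1+o(1))G$.*

Both follow by substitution in (7).

**Corollary 3 (dedicated subchannels).** *With dedicated subchannels, the minimum energy divided by $T\ln^2T$ tends to infinity as $\varepsilon\to0$. The same holds for received energy under any fading process that is independent of the data and the noise.*

*Proof.* Apply the converse to $G$ groups of nearly equal size. The factor in (7) is at least a constant times $G$, and $G$ is arbitrary. For fading, condition on the gains, reveal them to everyone, and take $\omega_k=1$. ∎

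**Corollary 4 (training time).** *Suppose the total transmit energy may be at most a constant $P_0$ times the number of real channel uses. Then the minimum number of channel uses per model dimension is $(1+o(1))E^*/P_0$.*

*Proof.* The lower bound follows from the energy constraint. Algorithm 1 needs only $O(T/\delta)=o(E^*)$ uses per dimension, so it can be padded to the required length. Then let $\delta\to0$. ∎

## V. Numerical Results

The following values evaluate the leading term of (7) and are not simulations. Suppose half of the UEs have path loss $1$ and half have path loss $9$.

| Grouping | $(\sum_g\sqrt{W_g})^2$ |
|---|---|
| All at once | 5 |
| Two groups, sorted by path loss | 8 |
| Two evenly mixed groups | 10 |
| Ten evenly mixed groups | 50 |

Sorting by path loss reduces the price of scheduling here, but every split costs more than no split.

Accuracy enters through $\operatorname{artanh}x$. Reaching $2$, $1.11$ and $1.01$ times the centralized error corresponds to factors of about $0.55$, $1.47$ and $2.65$.

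## VI. Conclusion

We have found the leading-order energy cost of ill-conditioned Gaussian ridge regression over a shared Gaussian channel, among all protocols with a bounded number of rounds. Filtered analog transmission by all UEs at once is asymptotically optimal, and scheduling fixed groups has the explicit price given by (7).

The sharp formula assumes static gains and Gaussian interference, so it does not describe the coupling between cells studied in [1]. For superposed groups that change from round to round, we prove only the bound for unrestricted access. Networks smaller than Assumption 1 allows, and numbers of rounds that grow with $d$, are not covered.

## Appendix

We use two standard inequalities.

- *Talagrand's inequality* [18]. Let $\mathsf N$ be the law of $X_k$. Any law $\rho$ can be coupled with $\mathsf N$ at mean squared Frobenius distance at most $(2/d)\,\mathrm{KL}(\rho\|\mathsf N)$.
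- *Hilbert's inequality* [19]. The matrix with entries $1/(r-i)$ for $r\ne i$ and zero diagonal has operator norm at most $\pi$.

### A. Proof of Lemma 1

The matrices $Q_k=X_k^{\mathsf T}X_k/\sigma^2$ have asymptotically bounded norms. Write $\operatorname{tr}$ for the limiting normalized trace, and call a continuous function $F(Q_k)$ *centered* if $\operatorname{tr}F(Q_k)=0$. The $Q_k$ are almost surely asymptotically free [20]. That is, a nonempty product of centered factors with distinct adjacent indices has $\operatorname{tr}=0$. The Marchenko–Pastur law gives $\operatorname{tr}(\gamma+Q_k)^{-1}=1/(\gamma+\phi(\gamma))$.

A *word* is a vector $F_1(Q_{k_1})\cdots F_r(Q_{k_r})e$ with centered factors and distinct adjacent indices. Here $e$ is $\theta$, a channel noise vector, or $F(Q_l)g_l$ with $F$ continuous and $l\ne k_r$. The *owner* of the word is $k_1$. If $r=0$, the owner is $l$ in the last case and $0$ otherwise.

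Words with different owners are asymptotically orthogonal. Indeed, given the matrices, their inner product is a Gaussian quadratic form with vanishing variance. Its mean is zero unless the words end in the same Gaussian source. In that case the mean is the normalized trace of a nonempty alternating centered product. For the source $g_l$, the product is multiplied by a function of $Q_l$, and $l$ differs from its first and last indices. Splitting that function into a constant and a centered part shows that the limit is zero.

We now prove by induction that $\chi_{k,t}$ is a combination of words owned by $k$ and has the stated inner products. Suppose this holds up to time $t$. Then $\theta$ and $(R_s-u_{k,s})_{s\le t}$ have the limiting Gram matrix of the scalar model (6). Hence the vectors $c_s=p_{k,s}-\gamma_s\theta$ satisfy $\langle c_s,c_t\rangle\to\gamma_s$ for $0\le s\le t$. They involve only owners other than $k$.

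Put $B_s=(\gamma_s+Q_k)^{-1}$. Solving (4) gives
$$\chi_{k,s+1}=(\gamma_s+\phi_{s+1})B_s(c_s+g_k)-c_s .$$
The coefficient of $c_s$ is centered, so this is a combination of words owned by $k$. Orthogonality gives, for $s\le t$,
$$\langle B_s(c_s+g_k),B_t(c_t+g_k)\rangle\to\operatorname{tr}B_sB_t(\gamma_s+Q_k)=\frac1{\gamma_t+\phi_{t+1}} .$$
Therefore $\langle\chi_{k,s+1}+c_s,\chi_{k,t+1}+c_t\rangle\to\gamma_s+\phi_{s+1}$. Subtracting $\langle c_s,c_t\rangle$ completes the induction. ∎

### B. Proof of Lemma 3

In this subsection all asymptotic notation refers to $d\to\infty$, and constants may depend on the fixed parameters.

We first prove a statement about Gibbs measures. Let $\nu$ be a probability measure on a standard Borel space. Let $w,u$ map that space into $\mathbb R^d$, with $|w|,|u|\le R$. Put
$$\psi(X,o)=-\frac{\|Xw(o)\|^2}{2\sigma^2},\qquad\mu_X\propto e^{\psi(X,\cdot)}\nu .$$

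**Lemma 5.** *Let $(\hat X,o)$ be a random pair with $\|\hat X\|\le R$, and let $q$ be the conditional law of $o$ given $\hat X$. Suppose that $s\in(0,1]$, $\beta_1\ge1/d$, and*
$$\mathrm{KL}(\mathrm{law}\,\hat X\|\mathsf N)\le\beta_1d^2,\qquad\mathbb E\,\mathrm{KL}(q\|\mu_{\hat X})\le\beta_2d,\qquad\int e^{b^{\mathsf T}w}dq\le2e^{\|b\|^2/s}\ \ \text{for all }b.$$
*Then, with $\Delta=(\beta_2+(\beta_1/s)^{1/4})/s$,*
$$\Big|\mathbb E\Big[\langle\hat Xu,\hat Xw\rangle-\frac{\alpha\sigma^2\langle u,w\rangle}{\sigma^2+|w|^2}\Big]\Big|\le C\sqrt\Delta .$$

*Proof.* We may assume that $\Delta$ is below a small constant. Then $\beta_1\le s$ and $sd$ is large. For a random pair, write $\Phi(X)=I(o;X)-\mathbb E\psi(X,o)$, where $I$ denotes mutual information.

*Step 1: passing to a Gaussian matrix.* Couple $X\sim\mathsf N$ to $\hat X$, conditionally independently of $o$, with $\mathbb E\|X-\hat X\|_F^2\le2\beta_1d$.

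The sub-Gaussian bound gives $\|\int ww^{\mathsf T}dq\|\le C/s$. Hence $\int ww^{\mathsf T}dq$ and $\int wu^{\mathsf T}dq$ have Frobenius norm at most $C\sqrt{d/s}$. Replacing $\hat X$ by $X$ therefore changes both $\mathbb E\psi/d$ and $\mathbb E\langle Xu,Xw\rangle$ by at most $C\sqrt{\beta_1/s}$. By data processing,
$$\Phi(X)\le\Phi(\hat X)+Cd\sqrt{\beta_1/s}. \tag{8}$$

*Step 2: resampling a block.* Let $\mathsf N_w\propto e^\psi\mathsf N$. Its rows are independent with law $N(0,(dI+ww^{\mathsf T}/\sigma^2)^{-1})$. Take a set $B$ of at most $csd$ rows, with $c$ a small constant. Form $X'$ from $X$ by redrawing these rows from $\mathsf N_w$.

Let $L_w$ be the likelihood ratio of the redrawn block with respect to $\mathsf N$, and put $e=w/(\sigma\sqrt d)$. A Gaussian integral gives
$$\mathbb E_{\mathsf N}L_wL_{w'}=\Big(1+\frac{(e^{\mathsf T}e')^2}{\det(I+ee^{\mathsf T}+e'e'^{\mathsf T})}\Big)^{\#B/2}\le\exp\Big(\frac{cs\,(w^{\mathsf T}w')^2}{2\sigma^4d}\Big).$$
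The law $\rho$ of $o$ given $X_{-B}$ is a mixture of the laws $q$, so it obeys the same sub-Gaussian bound. For $\Sigma'=\mathbb E[ww^{\mathsf T}\mid X']$, it follows that
$$\mathbb E\big[\|\Sigma'\|_F\mid X_{-B}\big]=\mathbb E_{\mathsf N}\Big\|\int L_w\,ww^{\mathsf T}d\rho\Big\|_F\le\Big(\iint(w^{\mathsf T}w')^2\,\mathbb E_{\mathsf N}L_wL_{w'}\,d\rho\,d\rho\Big)^{1/2}\le C\sqrt{d/s}.$$

*Step 3: returning to the original law.* Convexity gives $\mathrm{KL}(\mathrm{law}\,X'\|\mathsf N)\le Cd$. So we can couple a copy $\hat X'$ of $\hat X$ to $X'$, conditionally independently of $o$, with $\mathbb E\|X'-\hat X'\|_F^2\le C\beta_1d$.

Put $r=\|X'\|+R$, which has bounded moments. Given the two matrices, the expected change in $\psi$ is at most
$$C\min\{r\|X'-\hat X'\|_F\|\Sigma'\|_F,\ r^2d\}.$$
Bound the minimum by the geometric mean, and apply Hölder's inequality with exponents $4,4,2$. With data processing, this gives
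$$\Phi(\hat X')\le\Phi(X')+Cd(\beta_1/s)^{1/4}. \tag{9}$$

For fixed marginals, $\Phi$ differs from $\mathbb E\,\mathrm{KL}(\mathrm{law}(o\mid X)\|\mu_X)$ by a constant. The pairs $(\hat X,o)$ and $(\hat X',o)$ have the same marginals, so $\Phi(\hat X)\le\Phi(\hat X')+\beta_2d$. Combining this with (8) and (9) gives $\Phi(X)-\Phi(X')\le Cs\Delta d$.

*Step 4: individual rows.* For either $X$ or $X'$, the quantity $\mathbb E\,\mathrm{KL}(\mathrm{law}(\cdot\mid o)\|\mathsf N_w)$ equals $\Phi(\cdot)+\mathrm{KL}(\mathrm{law}(\cdot)\|\mathsf N)$ plus a common constant. Since $X\sim\mathsf N$, the value for $X$ exceeds the value for $X'$ by at most $Cs\Delta d$. By the chain rule, this difference equals
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_B\mid X_{-B},o)\,\big\|\,(\mathsf N_w)_B\big)\ge\sum_{i\in B}\varkappa_i ,$$
where $\varkappa_i$ is the expected divergence of row $i$, given $o$, from a row of $\mathsf N_w$. Summing over $O(1/s)$ blocks gives $\sum_i\varkappa_i\le C\Delta d$.

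For a row $x$ drawn from $\mathsf N_w$, the variable $(x^{\mathsf T}u)(x^{\mathsf T}w)$ is uniformly subexponential, with mean $\sigma^2\langle u,w\rangle/(\sigma^2+|w|^2)$. By the entropy inequality, the bias of row $i$ of $X$ is at most $C(\varkappa_i+\sqrt{\varkappa_i})$. Sum over the $\alpha d$ rows, divide by $d$, and use Step 1. ∎

We now prove Lemma 3, dropping the indices $k,j$ except on $O_k$. The two forms of the claim agree because $g-h=\lambda w-X^{\mathsf T}Xw/\sigma^2$. If $u$ is a function of $\mathcal I$, both sides of the first form are $\approx0$ by Lemma 2.

So let $u$ be a function of $(O_k,V)$, truncated to be bounded everywhere. If the claim fails, then after a possible change of sign there are $\eta>0$ and a refinement $\Omega_1$ on which
$$\langle Xu,Xw\rangle-\sigma^2\lambda\langle u,w\rangle\ge\eta. \tag{10}$$

*A sub-Gaussian tilt.* Let $q_1$ be the conditional law given $\mathcal I$ under $P(\cdot\mid\Omega_1)$. For $s>0$, let $m'$ be a measurable maximizer of
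$$\int e^{-s\|\theta-m'\|^2/2}dq_1,$$
and write the maximum as $e^{-sdF(s)}$. Then $m'$ is bounded and $0\le F(s)\le2$. Let $q_s$ be $q_1$ tilted by this integrand. Comparing $m'$ with $m'+b/s$ gives
$$\int e^{b^{\mathsf T}(\theta-m')}dq_s\le e^{\|b\|^2/(2s)}. \tag{11}$$

The Gibbs variational principle at $2s$, tested with $q_s$ and $m'$, gives
$$\mathrm{KL}(q_s\|q_1)\le2sd\,(F(s)-F(2s)).$$
Let the integer $n\to\infty$ slowly enough that $4^{-n}\ge d^{-1/100}$ and $4^n\ln(1/P(\Omega_1))=o(d)$. By telescoping, some dyadic $s\in[4^{-n},2^{-n}]$ has $\mathbb E\,\mathrm{KL}(q_s\|q_1)\le Csd/n$.

Let $P'$ have conditional law $q_s$ and the same law of $\mathcal I$ as $P(\cdot\mid\Omega_1)$. It is supported on $\Omega_1$, and $\mathrm{KL}(P'\|P)=o(sd)$. By (11), $\mathbb E'\langle\theta-m',m'-m\rangle=0$. By Lemma 2, $\mathbb E'\langle\theta-m,m'-m\rangle\to0$. Hence
$$\mathbb E'|m'-m|^2\to0. \tag{12}$$

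*The posterior is a Gibbs measure.* Take a reference law under which $O_k,X,y,U$ are independent, with $y$ and $U$ pure Gaussian noise. On $(O_k,\mathcal D,U_{\le j+1})$, the density of $P$ is $e^{-\|y-X\theta\|^2/(2\sigma^2)}$ times a function of $(\mathcal D,V)$. So the law of $O_k$ given $\mathcal I$ is proportional to $e^{-\|y-X\theta\|^2/(2\sigma^2)}\nu_V$, for a measure $\nu_V$ that depends only on $V$.

Round $m'$ to $\hat m\in d^{-1}\mathbb Z^d$, and round $X^{\mathsf T}(y-X\hat m)/\sigma^2$ to $\hat b$ in the same lattice. The pair takes $e^{O(d\ln d)}$ values. Given $(V,\hat m,\hat b)$, set
$$\hat w=\theta-\hat m,\qquad\nu\propto\mathbf 1\{|\theta|\le2\}\,e^{\hat b^{\mathsf T}\hat w}\,\nu_V .$$
On $\{|\theta|\le2\}$, rounding changes the log-density of the posterior by $O(1)$.

*Applying Lemma 5.* Work under $P'$, conditionally on $(V,\hat m,\hat b)$, with $o=O_k$ and $\hat w$ in place of $w$. The sub-Gaussian hypothesis follows from (11). By the chain rule and convexity, the mean of $\beta_2$ is $o(s)$.

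For $\beta_1$, let $P^0$ be the law of the system in which UE $k$ is silent. Under $P^0$, $X$ is independent of $V$. On $(O_k,\mathcal D,U)$, the Gaussian likelihood ratio satisfies $\mathbb E[dP/dP^0]\le e^{Cd^{3/2}}$, because the energy is $O(d)$ and $\tilde Z_k$ has variance $d^{-1/2}$. The entropy inequality gives
$$\mathrm{KL}(P'\|P^0)\le2\,\mathrm{KL}(P'\|P)+Cd^{3/2}.$$
Conditioning on $(\hat m,\hat b)$ adds $O(d\ln d)$. So the mean of $\beta_1$ is $O(d^{-1/2})$.

The bound of Lemma 5 is concave in $(\beta_1,\beta_2)$, so its mean tends to zero. By (12), we may replace $\hat w$ by $w$ and $|\hat w|^2$ by $v$. The left side of (10) then has $P'$-mean tending to zero, a contradiction. ∎

### C. Proof of Lemma 4

Let $\Gamma=\sum_kg_k-\theta$. Gaussian concentration gives $|\theta|^2\approx1$, $|z_k|^2\approx\alpha$, $\langle g_k,\theta\rangle\approx0$, and $\langle g_k,g_l\rangle\approx0$ for $k\ne l$.

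Given all data and channel noise, $\Gamma$ is the score of a Gaussian posterior. It therefore has law $N(0,I+\sum_kX_k^{\mathsf T}X_k/\sigma^2)$. So $\langle\Gamma,p\rangle\approx0$ for every bounded function $p$ of the data and channel noise. In particular,
$$\langle\Gamma,w_{k,j}\rangle\approx-1. \tag{13}$$

Lemma 3 gives $\langle h_{k,i},\theta\rangle\approx0$. For $k\ne l$ and $i\le j$, two applications of it give
$$\langle h_{k,i},h_{l,j}\rangle\approx\langle h_{k,i},g_l\rangle\approx\langle g_k,g_l\rangle\approx0 .$$

(a) Consequently $|h_{k,j}|^2\approx\langle h_{k,j},g_k\rangle\approx\langle h_{k,j},\Gamma\rangle\approx\lambda_{k,j}$. Lemma 3 with $u=w_{k,j}$ gives the value of $|X_kw_{k,j}|^2$.

Now use $\zeta_{k,j}=z_k/\sigma+X_kw_{k,j}/\sigma^2$. For $i\le j$, Lemma 2 gives $\langle\zeta_{k,i},X_kw_{k,j}\rangle\approx0$. Thus $\langle\zeta_{k,i},\zeta_{k,j}\rangle\approx|\zeta_{k,i}|^2$. By Pythagoras,
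$$|\zeta_{k,i}|^2\approx(\alpha-\lambda_{k,i}v_{k,i})/\sigma^2=\lambda_{k,i}.$$

(b) The vector $\sum_kh_{k,j}-\theta$ has squared norm $\approx1+\Lambda_j$. By Lemma 3 and (13), its inner product with $w_{k_j,j}$ is $\approx-1$. Cauchy–Schwarz gives $\tau_j\le1+\Lambda_j$, and expanding the square gives the value of $|N_j|^2$. The choice of $k_j$ gives $\lambda_{k,j}\le\alpha\,a(\tau_j)$ for every $k$.

(c) Let $l=k_{j+1}$, $w=w_{l,j+1}$ and $v=1/\tau_{j+1}$. For $k\ne l$, the vector $w$ is a function of $(O_k,V_{k,j})$. Hence
$$\Big\langle\sum_{k\ne l}h_{k,j}+h_{l,j+1}-\theta,\ w\Big\rangle\approx-1 .$$
Cauchy–Schwarz gives
$$1\le v(1+\Lambda_j+\lambda_{l,j+1})\le v\,(1+a(\tau_j))+\alpha,$$
which is the bound on $\tau_{j+1}$.

The same argument bounds $\tau_0$, since $z_k$ is independent of $(X_k,w_{l,0})$ for $k\ne l$, so that $\langle g_k,w_{l,0}\rangle\approx0$. Finally, Lemma 2 gives $|\theta-p|^2\approx v_{k,j}+|m_{k,j}-p|^2$ for bounded $\mathcal I_{k,j}$-measurable $p$. Taking $p=0$ gives $\tau_0\ge1$, and taking $p=\hat\theta$ gives $\tau_J\ge1/\varepsilon$. ∎

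### D. Proof of Theorem 1: Achievability

Fix $\delta$. By (5),
$$\sum_{s\le t}f_{t-s}R_s=\sum_k\ell_{k,t}+\text{noise of variance }\eta_t,\qquad\eta_t=\sum_{s\le t}\frac{f_{t-s}^2}{S_s}.$$
In the scalar model, this combination alone contributes precision $A_t^2/(A_t+\eta_t)\ge A_t-\eta_t$. Noiseless observations would contribute $A_t$. Also $A_t=a(\gamma_{t-1})+O(\vartheta)$ while the algorithm runs. Therefore
$$D(\gamma_{t-1})-\eta_t-O(\vartheta)\le\gamma_t-\gamma_{t-1}\le2 .$$

It follows that $D(\gamma_s)$ and $1/D(\gamma_s)$ change by $O(\varepsilon)$ per round. For $t=O(T/\delta)$, the bound $f_j^2\le1/(\pi j)$ gives
$$\eta_t\le\frac{\pi}{(1+\delta)\ln T}\sum_{j<t}f_j^2\big(D(\gamma_{t-1})+O(\varepsilon j)\big)\le\frac{1+o(1)}{1+\delta}D(\gamma_{t-1}).$$
So each round gains at least $\delta D(\gamma_{t-1})/2$, and the algorithm stops after $J=O(T/\delta)$ rounds. By Lemma 1, the limiting precision of the output is at least $1+K\phi_J-\eta_J\ge\gamma_J-1>1/\varepsilon$.

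For the energy, write $\Delta A_s=A_s-A_{s-1}$. Since $0\le\phi'\le\alpha/(1-\alpha)$, we have $0\le\Delta A_s\le\gamma_{s-1}-\gamma_{s-2}$ for $s\ge2$. Also $\Delta A_1\le2$. Lemma 1 gives
$$(K-1)|u_{k,t}|^2\to\sum_{s\le t}f_{t-s}^2\Delta A_s+\frac{(\sum_{s\le t}f_{t-s}\Delta A_s)^2}{K-1}.$$
The last term is $O(t/K)=o(1)$. As in the bound on $\eta_t$,
$$\sum_{t=s}^JS_tf_{t-s}^2\le(1+\delta+o(1))\frac{\ln^2T}{\pi^2D(\gamma_{s-1})}.$$
Moreover $\sum_s\Delta A_s/D(\gamma_{s-1})\le(1+o(1))T$ and $\sum_gW_g/\nu_g=(\sum_g\sqrt{W_g})^2$.

The energy thus converges in probability to at most $1+\delta+o(1)$ times the leading term of (7). Letting $\delta\to0$ proves the upper bound. ∎

### E. Proof of Theorem 1: Converse

Suppose that (2) is large, so that Section IV-A applies. Inequalities between random quantities below hold up to terms that are $\approx0$.

**Step 1: checkpoints.** Let $L=\ln(1/\varepsilon)$, $\bar\tau_0=1$, $D_i=D(\bar\tau_i)$ and $\bar\tau_{i+1}=\bar\tau_i+LD_i$. Let $M$ be the last index with $\bar\tau_M\le1/\varepsilon$. Then $M=(1+o(1))T/L$.

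Let $j_i$ be the first round with $\tau_{j_i}\ge\bar\tau_i$. Lemma 4(c) gives $\tau_{j_i}\le\bar\tau_i+2$. From now on, the index $i$ stands for round $j_i$. In particular, $\lambda_{k,i}\le2\vartheta$ and $|N_i|^2\le D_i$.

Call the UEs $k_{j_0},\dots,k_{j_M}$ *special*. There are $o(K)$ of them. Let $\mathcal K_g'$ be the set of other members of $\mathcal K_g$. For $1\le i\le M$, put
$$\xi_{k,i}=\frac{\zeta_{k,i}-\zeta_{k,i-1}}{\sqrt{LD_i}} .$$
By Lemma 4(a), these vectors are orthogonal for each $k$. By Lemma 4(b) and its proof, the numbers $\alpha\,a(\tau_i)-\lambda_{k,i}$ are nonnegative and sum over $k$ to at most $1$. Since $a(\tau_i)=\bar\tau_i+O(1)$, we obtain
$$\sum_{k\in\mathcal K'_g}\omega_k|\xi_{k,i}|^2=(1+o(1))W_g. \tag{14}$$

**Step 2: dividing $N_i$ among the groups.** Let $\mathcal A$ be generated by $\theta$, $Y$, and the variables $(\mathcal D_k,\tilde Z_k)$ of the special UEs. Put $\Xi_g=(\mathcal D_k,\tilde Z_k)_{k\in\mathcal K_g'}$. The $\Xi_g$ are independent given $\mathcal A$, because the likelihood of (1) factors over the groups.

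Apply Lemma 2 to $H_{g,i}=\sum_{k\in\mathcal K_g}h_{k,i}$ and $\mathcal A$. Let $N_{g,i}$ be $H_{g,i}$ minus its center. We claim that $\langle N_{g,i},p\rangle\approx0$ for every bounded function $p$ of $(\mathcal A,\Xi_{-g})$.

Otherwise, after a possible change of sign, $\langle N_{g,i},p\rangle\ge\eta$ on a refinement $\Omega_1$. Draw a conditionally independent copy $\Xi'$ of $\Xi_{-g}$ given $\mathcal A$. By Cauchy–Schwarz, $\Omega_1$ holds with both $\Xi_{-g}$ and $\Xi'$ with probability at least $P(\Omega_1)^2$. Fix a best value of the auxiliary randomness that generates $\Xi'$. Then $p(\mathcal A,\Xi')$ is $\mathcal A$-measurable, and it contradicts Lemma 2.

The claim gives $\langle N_{g,i},N_{g',i}\rangle\approx0$ for $g\ne g'$, and $\langle N_{g,i},N_i\rangle\approx|N_{g,i}|^2$. Bessel's inequality yields $\sum_g|N_{g,i}|^2\le D_i$. Let $M_g$ be the limiting value of $\sum_{i=1}^M|N_{g,i}|^2/D_i$. Then
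$$\sum_gM_g\le M. \tag{15}$$

**Step 3: a large correlation.** For $k\in\mathcal K'_g$, with $i$ and $r$ ranging over $1,\dots,M$, define
$$\bar q_{g,i}=\sum_{r\ne i}\frac{N_{g,r}}{(r-i)\sqrt{D_r}},\qquad q_{k,i}=\sum_{r\ne i}\frac{h_{k,r}-N_{g,r}}{(r-i)\sqrt{D_r}},$$
$$\Psi_g=\sum_{k\in\mathcal K'_g}\omega_k\sum_i\langle X_kq_{k,i},\xi_{k,i}\rangle .$$
Hilbert's inequality and $|h_{k,r}|^2\le2\vartheta$ give
$$\sum_i|\bar q_{g,i}|^2\le\pi^2M_g,\qquad|q_{k,i}|\le|\bar q_{g,i}|+O(\sqrt\vartheta\ln M)=|\bar q_{g,i}|+o(1). \tag{16}$$

We have $X_kh_{k,r}=X_kX_k^{\mathsf T}\zeta_{k,r}-\lambda_{k,r}X_kw_{k,r}$. By Lemma 4(a) and $\|X_kX_k^{\mathsf T}-I\|\le3\sqrt\alpha$,
$$\langle X_kh_{k,r},\xi_{k,i}\rangle=\sqrt{LD_i}\,|\xi_{k,i}|^2\,\mathbf 1\{r\ge i\}+O(\sqrt{\alpha\vartheta})\,|\xi_{k,i}| .$$
By (14), the error terms contribute $O(\sqrt\vartheta\,M\ln M)$ to $\Psi_g$. The terms involving $\bar q_{g,i}$ contribute $O(M)$, by (14), (16) and the norm bound on the stacked data matrix.

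For $r>i$ we have $D_r\le D_i$. Also $\sum_i\sum_{r>i}(r-i)^{-1}=M\ln M-O(M)$. Therefore
$$\Psi_g\ge(1-o(1))\,W_g\sqrt L\,M\ln M. \tag{17}$$

**Step 4: the correlation requires energy.** Let $\mathcal B_k=(\theta,Y,(\mathcal D_l,\tilde Z_l)_{l\ne k})$. For $k\in\mathcal K_g'$, the vector $h_{k,r}-N_{g,r}$ is a function of $\mathcal B_k$, because $h_{k,r}$ cancels. Let $\Pi_k$ be the orthogonal projection onto the span of the $q_{k,i}$. It is a function of $\mathcal B_k$ and has rank at most $M$.

Since the $\xi_{k,i}$ are orthogonal,
$$\sum_i\langle X_kq_{k,i},\xi_{k,i}\rangle\le\|X_k\Pi_k\|_F\Big(\sum_i|q_{k,i}|^2|\xi_{k,i}|^2\Big)^{1/2}.$$
Cauchy–Schwarz over $k$, with (14) and (16), gives
$$\Psi_g\le\Big(\sum_{k\in\mathcal K_g'}\omega_k\|X_k\Pi_k\|_F^2\Big)^{1/2}\sqrt{W_g}\,\big(\pi\sqrt{M_g}+o(\sqrt M)\big). \tag{18}$$

Let $P_\Omega=P(\cdot\mid\Omega)$, and let $P^0$ again be the law with UE $k$ silent. After the other UEs' contributions $U_{l,t}$ are subtracted from $Y_{g,t}$, what remains is $x_{k,t}+Z'_t$. The Gaussian noise $Z'_t$ has variance $s_d^2\to1$. On $(\mathcal B_k,\mathcal D_k)$,
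$$\ln\frac{dP}{dP^0}=s_d^{-2}\sum_t\Big(x_{k,t}^{\mathsf T}Z_t'+\tfrac12\|x_{k,t}\|^2\Big).$$

The energy is $O(d)$, so $\ln\mathbb E\exp(c\sum_tx_{k,t}^{\mathsf T}Z'_t)=O(c^2d)$ for each $c>0$. The entropy inequality, with $c\to0$ after $d\to\infty$, shows that this sum has $P_\Omega$-mean at most $o(d)$. Under $P^0$, the matrix $X_k$ has law $\mathsf N$ and is independent of $\mathcal B_k$. Hence
$$\mathbb E_\Omega\,\mathrm{KL}\big(\mathrm{law}_\Omega(X_k\mid\mathcal B_k)\,\big\|\,\mathsf N\big)\le\frac d2\,e_k+o(d),$$
where $e_k=\lim\mathbb E_\Omega\sum_t|x_{k,t}|^2$ along a subsequence.

A matrix with law $\mathsf N$ that is independent of $\Pi_k$ has $\mathbb E\|X\Pi_k\|_F^2\le\alpha M$. Talagrand's inequality, applied conditionally on $\mathcal B_k$, therefore gives
$$\limsup_d\big(\mathbb E_\Omega\|X_k\Pi_k\|_F^2\big)^{1/2}\le\sqrt{\alpha M}+\sqrt{e_k}.$$

Put $E_g=\sum_{k\in\mathcal K_g}\omega_ke_k$, so that $\sum_gE_g\le E$. Take expectations in (17) and (18), use Minkowski's inequality, and divide by $\sqrt{W_g}$:
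$$(1-o(1))\sqrt{W_gL}\,M\ln M\le\big(O(\sqrt M)+\sqrt{E_g}\big)\big(\pi\sqrt{M_g}+o(\sqrt M)\big).$$
Sum over $g$, using Cauchy–Schwarz and (15):
$$(1-o(1))\Big(\sum_g\sqrt{W_g}\Big)\sqrt L\,M\ln M\le O(M)+(\pi+o(1))\sqrt{ME}.$$
Since $LM=(1+o(1))T$ and $\ln M=(1+o(1))\ln T$, this is the lower bound in (7). None of the final error terms depends on $J$.

For smaller $E$, the event (2) is not large along any subsequence. Its probability is therefore exponentially small in $d$. ∎
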